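\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath}

\newtheorem{proposition}{Proposition}[section]
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}_{T}}

\journal{Journal}

\begin{document}

\begin{frontmatter}
\title{A short spectral analysis of a block triangular preconditioner for elliptic boundary optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of Wang's eigenvalue result for a block triangular preconditioner in elliptic boundary control with mixed boundary conditions. The setting is a planar polygon with quasi-uniform meshes and a control space compatible with the state space, such as its trace space. The hypotheses follow from those of the original analysis, and the constants are unchanged. Up to a row and column scaling, the matrix pencil is the optimality matrix itself with a different regularization parameter. One energy identity then gives both the multiplicity of the unit eigenvalue and the bounds for the other eigenvalues. The same identity yields an upper bound independent of the mesh size.
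\end{abstract}
\end{frontmatter}

\section{Introduction}

Discretized optimal control problems with PDE constraints lead to large saddle point systems, and many block preconditioners have been developed for them. Rees, Dollar and Wathen \cite{rdw} and Pearson and Wathen \cite{pw} built preconditioners from approximations of the Schur complement. Battermann and Sachs \cite{bs} and Biros and Ghattas \cite{bg} built them from state, adjoint and control solves. Keller, Gould and Wathen \cite{kgw} described the spectrum for general preconditioners that keep the constraint blocks.

The problem studied here is
\begin{equation}\label{cost}
\min_{y,u}\ \frac{1}{2}\|y-y_{d}\|^{2}_{L_{2}(\Omega)}+\frac{\beta}{2}\|u\|^{2}_{L_{2}(\Gamma)},
\end{equation}
subject to
\begin{equation}\label{state}
-\nabla^{2}y=f\ \text{ in }\Omega,\qquad
y=0\ \text{ on }\Gamma^{c},\qquad
\partial_{n}y=u\ \text{ on }\Gamma .
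\end{equation}
The domain $\Omega\subset\mathbb{R}^{2}$ is a bounded Lipschitz polygon, its boundary is divided into parts $\Gamma$ and $\Gamma^{c}$ of positive length, and $\beta>0$.

Wang \cite{wang} proposed a block triangular preconditioner for a finite element discretization of this problem with mesh size $h$, $n$ state unknowns and $m_{B}$ control unknowns. The main result there, Proposition 3.1, is that the preconditioned matrix has the eigenvalue $1$ with multiplicity $2n$, and $m_{B}$ further eigenvalues in $[1+ch^{3}/\beta,\,1+dh^{-1}/\beta]$. It assumes the usual matrix estimates for quasi-uniform meshes, and a block structure that holds when the discrete controls are the traces of the discrete states.

We prove this result, with the same constants, in two steps. The first takes a common factor out of $n$ rows and $n$ columns of the characteristic determinant, which leaves the determinant of the optimality matrix with a different regularization parameter. The second uses an energy identity to locate the parameters for which that matrix is singular. The argument needs no Schur complement, null space basis or reduced eigenvalue problem, and it does not count eigenvectors. It also avoids an unjustified step in the original derivation of the lower bound.

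Section 2 fixes the discretization and the hypotheses and reviews the earlier proofs. Section 3 contains the new proof, followed by a mesh independent upper bound. Section 4 examines the hypothesis on the control space in two examples, and Section 5 concludes.

\section{Background}

The state is sought in $H^{1}_{\Gamma^{c}}(\Omega)=\{z\in H^{1}(\Omega): z|_{\Gamma^{c}}=0\}$. As $\Gamma^{c}$ has positive length, every $z$ in this space satisfies the Friedrichs and trace inequalities
\begin{equation}\label{FT}
\|z\|_{L_{2}(\Omega)}\le C_{F}\|\nabla z\|_{L_{2}(\Omega)},\qquad
\|z\|_{L_{2}(\Gamma)}\le C_{T}\|\nabla z\|_{L_{2}(\Omega)},
\end{equation}
with constants depending only on $\Omega$ and $\Gamma$. Vectors and functions may be complex. We write $^{*}$ for the conjugate transpose and $|\cdot|$ for the Euclidean norm.

\subsection{Discretization}

Take a shape regular, quasi-uniform family of triangulations in which $\Gamma$ is a union of edges. Let $\phi_{1},\dots,\phi_{n}$ be the nodal basis of a Lagrange finite element space $V^{h}\subset H^{1}_{\Gamma^{c}}(\Omega)$ of fixed degree, and let $\psi_{1},\dots,\psi_{m_{B}}$ be a real basis of a control space $W^{h}\subset L_{2}(\Gamma)$. The coefficient vectors of $y_{h}\in V^{h}$ and $u_{h}\in W^{h}$ are written $\by$ and $\bu$. Set
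\begin{align*}
M_{ij}&=\int_{\Omega}\phi_{i}\phi_{j}, &
K_{ij}&=\int_{\Omega}\nabla\phi_{i}\cdot\nabla\phi_{j}, &
b_{i}&=\int_{\Omega}y_{d}\phi_{i},\\
[M_{\Gamma}]_{ij}&=\int_{\Gamma}\psi_{i}\psi_{j}, &
[N_{\Gamma}]_{ij}&=\int_{\Gamma}\phi_{i}\psi_{j}, &
f_{i}&=\int_{\Omega}f\phi_{i}.
\end{align*}
The matrices $M$, $K$ and $M_{\Gamma}$ are symmetric positive definite. With an adjoint vector $\bp$, the discrete optimality conditions for (\ref{cost})--(\ref{state}) are
\begin{equation}\label{kkt}
K\by-N_{\Gamma}\bu=\mathbf{f},\qquad
\beta M_{\Gamma}\bu-N_{\Gamma}^{T}\bp=\mathbf{0},\qquad
M\by+K\bp=\mathbf{b}.
\end{equation}

We shall use three estimates, for all $\by\in\mathbb{C}^{n}$ and $\bu\in\mathbb{C}^{m_{B}}$, with positive constants independent of $h$ and $\beta$:
\begin{gather}
c_{3}h^{2}|\by|^{2}\le \by^{*}M\by\le c_{4}h^{2}|\by|^{2},\label{estM}\\
d_{1}h^{2}|\by|\le |K\by|\le d_{2}|\by|,\label{estK}\\
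c_{1}h\,\bu^{*}M_{\Gamma}\bu\le |N_{\Gamma}\bu|^{2}\le c_{2}h\,\bu^{*}M_{\Gamma}\bu.\label{estN}
\end{gather}
The constants are named as in \cite{wang}.

The first two are the textbook statements that the eigenvalues of $M$ lie in $[c_{3}h^{2},c_{4}h^{2}]$ and those of $K$ in $[d_{1}h^{2},d_{2}]$; see \cite[Chapter 1]{esw}. We recall the reason. Let $s_{\tau}$ be the sum of the squared moduli of the nodal values of $y_{h}$ on a triangle $\tau$. Mapping to a reference triangle shows that $\|y_{h}\|_{L_{2}(\tau)}^{2}$ is comparable to $h^{2}s_{\tau}$ and that $\|\nabla y_{h}\|_{L_{2}(\tau)}^{2}\le Cs_{\tau}$. Summing over $\tau$ gives $c_{3}$, $c_{4}$ and $d_{2}$, and (\ref{FT}) allows $d_{1}=c_{3}/C_{F}^{2}$.

Estimate (\ref{estN}) is a compatibility condition on $W^{h}$. It holds when the $\psi_{j}$ are the nonzero traces of the $\phi_{i}$ on $\Gamma$. Indeed, the same scaling argument on edges puts the eigenvalues of $M_{\Gamma}$ in an interval $[c_{1}h,c_{2}h]$, and $N_{\Gamma}$ is $M_{\Gamma}$ padded with zero rows, so that $|N_{\Gamma}\bu|^{2}=\bu^{*}M_{\Gamma}^{2}\bu$.

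\subsection{Previous work}

The analysis in \cite{wang} quotes the above eigenvalue bounds for $M$, $K$ and $M_{\Gamma}$, and it takes
\begin{equation}\label{block}
M_{\gamma}:=N_{\Gamma}M_{\Gamma}^{-1}N_{\Gamma}^{T}=\operatorname{diag}(0,M_{\Gamma}).
\end{equation}
These assumptions imply (\ref{estN}). The matrix $M_{\Gamma}^{-1}N_{\Gamma}^{T}N_{\Gamma}$ has the same nonzero eigenvalues as $M_{\gamma}$, so all $m_{B}$ of its eigenvalues lie in $[c_{1}h,c_{2}h]$, which is what (\ref{estN}) says. Thus we assume no more than \cite{wang} does.

Wang's proof first finds $n+m_{B}$ unit eigenvalues by block elimination. It then turns to the preconditioned Schur complement $I+\beta^{-1}K^{-1}MK^{-1}M_{\gamma}$, finds $n-m_{B}$ more from $\ker M_{\gamma}$, and estimates a Rayleigh quotient for the eigenvectors $\bx\notin\ker M_{\gamma}$. In this last step the interior entries of $\bx$ are taken to be zero. That does not follow from $\bx\notin\ker M_{\gamma}$, so the lower bound needs a further argument, such as the min--max principle. Wang, Zhang and Chen \cite{wzc} treat the pure Neumann analogue by a Schur complement reduction and Cauchy interlacing.

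Another route goes through constraint preconditioning. In the symmetric ordering of (\ref{kkt}), Wang's preconditioner keeps the constraint blocks. The theorem of Keller, Gould and Wathen \cite{kgw} therefore splits the spectrum into $2n$ unit eigenvalues and the eigenvalues of the reduced problem
\begin{equation}\label{reduced}
(\beta M_{\Gamma}+N_{\Gamma}^{T}K^{-1}MK^{-1}N_{\Gamma})\bu=\mu\beta M_{\Gamma}\bu ,
\end{equation}
which remain to be estimated. That theorem is proved by factoring the constraint matrix orthogonally and transforming to block triangular form. Related null space factorizations are studied by Pestana and Rees \cite{pr}. For Neumann boundary control on convex polygons, Gon\c{c}alves and Sarkis \cite{gs} describe the reduced Hessian more finely, by negative Sobolev norms.

None of these results is used below, but several ingredients are familiar. The common factor $1-\mu$ in the constraint blocks is the mechanism behind \cite{kgw}. Our energy identity is the usual uniqueness computation for saddle point systems \cite[Section 3]{bgl}, applied with a complex parameter, and the quotient it produces is equivalent to the Rayleigh quotient of (\ref{reduced}). Estimating such a quotient one matrix at a time is as in \cite{wang}. The simplification is that the scaling identity (\ref{det}) below replaces the whole reduction, and makes the multiplicity a consequence of the lower bound.

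\section{Preconditioning}

We recall the preconditioner and then locate the eigenvalues of the preconditioned matrix.

\subsection{Block triangular preconditioner}

For $\alpha\in\mathbb{C}$ define
\begin{equation}\label{AP}
\cA(\alpha)=
\begin{pmatrix}
K & -N_{\Gamma} & 0\\
0 & \alpha M_{\Gamma} & -N_{\Gamma}^{T}\\
M & 0 & K
\end{pmatrix},
\qquad
\cP=
\begin{pmatrix}
K & -N_{\Gamma} & 0\\
0 & \beta M_{\Gamma} & -N_{\Gamma}^{T}\\
0 & 0 & K
\end{pmatrix}.
\end{equation}
Then $\cA=\cA(\beta)$ is the coefficient matrix of (\ref{kkt}), and $\cP$ is the preconditioner of \cite{wang}. Its diagonal blocks are nonsingular. Hence the eigenvalues of $\cP^{-1}\cA$, with their algebraic multiplicities, are the $2n+m_{B}$ roots of $\det(\cA-\mu\cP)$.

\subsection{Analysis of the preconditioner}

Put $t=1-\mu$, so that
\[
\cA-\mu\cP=
\begin{pmatrix}
tK & -tN_{\Gamma} & 0\\
0 & t\beta M_{\Gamma} & -tN_{\Gamma}^{T}\\
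M & 0 & tK
\end{pmatrix}.
\]
Taking a factor $t$ out of each of the first $n$ rows and each of the last $n$ columns gives
\begin{equation}\label{det}
\det(\cA-\mu\cP)=(1-\mu)^{2n}\det\cA\big((1-\mu)\beta\big).
\end{equation}

Now suppose that $\cA(\alpha)$ is singular. A nonzero null vector $(\by,\bu,\bp)$ satisfies
\[
K\by=N_{\Gamma}\bu,\qquad N_{\Gamma}^{T}\bp=\alpha M_{\Gamma}\bu,\qquad M\by=-K\bp .
\]
Here $\bu\neq0$, since otherwise $\by=0$ and then $\bp=0$. By (\ref{estN}), also $\by\neq0$. The three equations give the energy identity
\[
\by^{*}M\by=-(K\by)^{*}\bp=-\bu^{*}N_{\Gamma}^{T}\bp=-\alpha\,\bu^{*}M_{\Gamma}\bu .
\]
Using $K\by=N_{\Gamma}\bu$ again, and then (\ref{estM})--(\ref{estN}), we obtain
\begin{equation}\label{quot}
-\alpha=\frac{\by^{*}M\by}{|\by|^{2}}\cdot\frac{|\by|^{2}}{|K\by|^{2}}\cdot\frac{|N_{\Gamma}\bu|^{2}}{\bu^{*}M_{\Gamma}\bu}
\in\Big[\frac{c_{1}c_{3}}{d_{2}^{2}}h^{3},\ \frac{c_{2}c_{4}}{d_{1}^{2}}h^{-1}\Big].
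\end{equation}

In particular $\cA(0)$ is nonsingular, so $\mu=1$ is a root of (\ref{det}) of order exactly $2n$. Each of the other $m_{B}$ roots makes $\cA((1-\mu)\beta)$ singular, so $\beta(\mu-1)$ lies in the interval in (\ref{quot}). This completes the proof of the following statement, which is Proposition 3.1 of \cite{wang}.

\begin{proposition}\label{main}
Let $\beta>0$, let $M$, $K$, $M_{\Gamma}$ be real symmetric positive definite, let $N_{\Gamma}$ be real, and assume (\ref{estM})--(\ref{estN}). Then $1$ is an eigenvalue of $\cP^{-1}\cA$ of algebraic multiplicity exactly $2n$. The remaining $m_{B}$ eigenvalues are real and satisfy
\[
1+\frac{c}{\beta}h^{3}\le\mu\le1+\frac{d}{\beta}h^{-1},
\]
where $c=c_{1}c_{3}/d_{2}^{2}$ and $d=c_{2}c_{4}/d_{1}^{2}$ depend on neither $\beta$ nor $h$.
\end{proposition}

Only the listed matrix properties were used, so lumped mass matrices with these properties are covered too. The multiplicity has to be read as algebraic. The eigenspace for $\mu=1$ is $\ker(\cA-\cP)=\{(\by,\bu,\bp):\by=0\}$, and its dimension is $n+m_{B}$.

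For the matrices of Section 2.1, the factor $h^{-1}$ can be removed. The energy identity says that $-\alpha=\|y_{h}\|^{2}_{L_{2}(\Omega)}/\|u_{h}\|^{2}_{L_{2}(\Gamma)}$. Multiplying $K\by=N_{\Gamma}\bu$ by $\by^{*}$ and using the trace inequality gives
\[
\|\nabla y_{h}\|^{2}_{L_{2}(\Omega)}=\int_{\Gamma}u_{h}\overline{y_{h}}
\le C_{T}\|u_{h}\|_{L_{2}(\Gamma)}\|\nabla y_{h}\|_{L_{2}(\Omega)}.
\]
The Friedrichs inequality then gives the standard stability estimate $\|y_{h}\|_{L_{2}(\Omega)}\le C_{F}C_{T}\|u_{h}\|_{L_{2}(\Gamma)}$. Hence $-\alpha\le C_{F}^{2}C_{T}^{2}$, which proves the next statement.

\begin{proposition}\label{uniform}
For the finite element matrices of Section 2.1, with a control space satisfying (\ref{estN}), every eigenvalue $\mu\neq1$ of $\cP^{-1}\cA$ satisfies
\[
1+\frac{c}{\beta}h^{3}\le\mu\le1+\frac{C_{F}^{2}C_{T}^{2}}{\beta}.
\]
\end{proposition}

For fixed $\beta$ the spectrum therefore stays in a fixed interval under mesh refinement. This is consistent with the iteration counts reported in \cite{wang}, although eigenvalue bounds alone do not give a convergence rate for GMRES.

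\section{Examples}

Section 2.1 verified (\ref{estN}) when $W^{h}$ is the trace space of $V^{h}$, which covers the P1P1 pair. The experiments in \cite{wang} also mention two pairs with piecewise constant controls. For these, let $U_{e}$ be the value of $u_{h}$ on an edge $e\subset\Gamma$ of length $h_{e}$, so that $\bu^{*}M_{\Gamma}\bu=\sum_{e}h_{e}|U_{e}|^{2}$.

\subsection{The P2P0 pair}

By Simpson's rule, the entry of $N_{\Gamma}\bu$ at the midpoint of $e$ is $\frac{2}{3}h_{e}U_{e}$. Its entry at a free vertex of $\Gamma$, shared by edges $e$ and $e'$, is $\frac{1}{6}(h_{e}U_{e}+h_{e'}U_{e'})$. All other entries vanish. Therefore
\[
\frac{4}{9}\sum_{e}h_{e}^{2}|U_{e}|^{2}\le|N_{\Gamma}\bu|^{2}\le\frac{5}{9}\sum_{e}h_{e}^{2}|U_{e}|^{2},
\]
and quasi-uniformity gives (\ref{estN}). Both propositions apply to this pair, without any appeal to (\ref{block}).

\subsection{The P1P0 pair}

Let $\Gamma$ be one side of the unit square, divided into $m_{B}$ edges. Its endpoints are Dirichlet nodes, so $N_{\Gamma}$ has only $m_{B}-1$ nonzero rows, and $N_{\Gamma}\bu=0$ for some $\bu\neq0$. Thus (\ref{estN}) and (\ref{block}) both fail. The conclusion fails as well: $(0,\bu,0)$ is a null vector of $\cA(0)$, so by (\ref{det}) the unit eigenvalue has multiplicity greater than $2n$. Some hypothesis on the control space is therefore necessary, both here and in \cite{wang}.

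\section{Conclusion}

Wang's eigenvalue result has been derived from a row and column scaling and one energy identity, under hypotheses implied by the original ones and with the original constants. The lower bound shows that the unregularized optimality matrix is nonsingular, and this fixes the multiplicity of the unit eigenvalue. Combining the energy identity with the stability of the state equation gives an upper bound that does not depend on the mesh size.

\end{document}
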